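# Binding Fairness Constraints Make Heterogeneous Restless Bandits Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

In a restless multi-armed bandit with fairness constraints (RMAB-F), at most $B$ of $N$ Markov arms may be active at once, and each arm must receive a prescribed long-run fraction of activations. For restless bandits whose arms all differ, known efficient policies are guaranteed to come only within about $\sqrt N$ of the optimal reward per epoch. We show that binding fairness constraints remove this barrier. Let $\Pi$ be the amount by which they lower the value of the linear programming relaxation. For ergodic arms with small quotas, an efficient and exactly fair policy comes within $O(N^2)\exp(-\Omega(\Pi^2/N))$ of the relaxation, and this exponent is optimal. When $\Pi=\Omega(N)$, the same holds for general quotas after a small random perturbation of the kernels. No indexability, global attractor or local stability assumption is needed. For $\Pi=\Omega(N)$ we deduce a fully polynomial-time approximation scheme for the true optimum. We also obtain a polynomial-time learning algorithm, Flex-UCRL, with regret $\tilde O(N\sqrt T)$ against the true optimal fair policy and no fairness violation in expectation. This regret is optimal up to logarithmic factors.

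## 1 Introduction

A restless multi-armed bandit (RMAB; Whittle 1988) describes a decision maker (DM) who shares a limited number of activations among many Markov decision processes (MDPs), called arms. A reward-maximizing policy may never serve some arms, which is unacceptable when they are patients or network users. Wang, Xiong and Li (2024) therefore gave every arm a long-run activation quota. They sought a learning algorithm for this model with both low computational cost and $\sqrt T$ regret. Since exact planning is PSPACE-hard in general (Papadimitriou and Tsitsiklis 1999), they measured regret against an index policy, whose asymptotic optimality rests on a global attractor assumption.

Competing with the true optimum requires much more accurate planning than has been available. For fully heterogeneous arms, the best known efficient policies lose $O(\sqrt N)$ per epoch (Zhang, Hong and Wang 2025), and learning methods inherit this loss (Wu et al. 2026). It contributes a term $T\sqrt N$ to a regret bound. Exponentially small losses are known for identical arms, under non-degeneracy and local stability assumptions (Gast, Gaujal and Yan 2021; Hong et al. 2024b).

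Adding $N$ fairness constraints would seem to make planning harder still. We show that it helps. An arm held at its quota typically randomizes in one state, so the timing of its activations can be shifted at no cost. Many such arms can absorb the random fluctuations in the demand of all the others.

The difficulty is that an extra activation changes the arm's future demand, and compensating for this change can amplify the original fluctuation. We prove that the feedback can be stabilized whenever the arms' response functions have no common zero in the unit disc, even if each arm alone is unstable. The resulting policy, FlexRMAB, is exponentially close to optimal. That accuracy yields both the approximation scheme and the regret bound. To our knowledge, these are the first guarantees of their kind for average-reward restless bandits with fully heterogeneous arms and general transition structure.

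The results concern a bounded number of states per arm and a budget proportional to $N$. The constants, including the degrees of the running-time polynomials, depend on the ergodicity and regularity parameters and are not optimized. We obtain no improvement when fairness costs nothing, and we do not prove that this remaining case is hard under our assumptions.

## 2 Model and Problem Formulation

### 2.1 Restless Multi-Armed Bandits

There are $N$ arms on a state space $\mathcal S$ of size $S$. In epoch $t$ the DM observes all states $s_n(t)$ and chooses actions $a_n(t)\in\{0,1\}$. Given these, the arms move independently according to kernels $P_n(\cdot\mid s,a)$. Arm $n$ yields an observed reward in $[0,1]$, drawn from a fixed distribution with mean $r_n(s,a)$. The initial states are arbitrary.

A single-arm policy is a vector $\pi\in[0,1]^{\mathcal S}$ of activation probabilities. We write $P_n^\pi$ for its transition matrix. Its *occupancy measure* $y(s,a)$ is its stationary state-action distribution, and its *rate* is $\sum_s y(s,1)$.

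### 2.2 RMAB with Long-Term Fairness Constraints

Fix an integer budget $B$ and quotas $\eta_n$. A randomized, history-dependent policy is *feasible* if

$$\sum_n a_n(t)\le B\ \ \text{for all }t,\qquad \liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t\le T}a_n(t)\ge\eta_n\ \ \text{for all }n .$$

Its value is $\liminf_T \frac1T\mathbb E\sum_{t\le T}\sum_n r_n(s_n(t),a_n(t))$. Let $V^{\rm opt}$ be the supremum over feasible policies. Values are totals over all arms and are not divided by $N$.

**Assumption 1.** There are constants $\tau,p,\xi>0$ such that:

1. every entry of $(P_n^\pi)^\tau$ is at least $p$, for all $n$ and all single-arm policies $\pi$;
2. $\eta_n\in\{0\}\cup[\xi,1-\xi]$ for all $n$, and $\sum_n\eta_n\le B-\xi N$.

This assumption holds throughout. It implies $S\le1/p$.

**The relaxation.** Let $R_n(\alpha)$ be the largest value of $y\cdot r_n$ over occupancy measures $y$ of arm $n$ with rate $\alpha$. The usual linear programming (LP) relaxation is

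$$V^{\rm LP}=\max\Big\{\sum_nR_n(\alpha_n):\ \eta_n\le\alpha_n\le1,\ \sum_n\alpha_n\le B\Big\}.\tag{1}$$

Limit points of the expected state-action frequencies of a feasible policy satisfy these constraints, so $V^{\rm opt}\le V^{\rm LP}$. The *price of fairness* $\Pi$ is the increase in (1) when all quotas are set to zero.

A basic solution of the program defining $R_n(\alpha_n)$ has at most $S+1$ positive entries, and every state has positive mass. Hence one can compute an optimal solution $y=(y_n)$ of (1) in which each arm randomizes in at most one state $s_n^*$. We call this an *edge solution*. We write $\pi_n,Q_n,\nu_n,\alpha_n$ for the policy, transition matrix, stationary distribution and rate of $y_n$.

**Definition 1.** An instance is *regular* if one of the following holds.

- **(A) Small quotas.** $\eta_n\le p/2$ for all $n$.
- **(B) Two states.** $S=2$, and each positive quota differs by at least $\xi$ from the rate of every deterministic policy of its arm.
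- **(C) Smoothed kernels.** The quotas and passive kernels are fixed. The $NS$ active rows $P_n(\cdot\mid s,1)$ are drawn independently, with densities at most $\phi$ relative to the uniform distribution on the simplex. Assumption 1 holds almost surely, and the realized instance has $\Pi\ge\xi N$.

In case (C), our statements hold outside an event of probability $Ce^{-cN}$ that depends only on the kernels. Rewards and budget may be chosen after the kernels are drawn. For example, take any instance satisfying Assumption 1 and mix each active row with an independent uniformly random row, using a small constant weight. This is smoothing in the sense of Spielman and Teng (2004).

The letters $C,c$ denote positive constants that depend only on $\tau,p,\xi,\phi$ and may change between occurrences. The algorithms know these four parameters. When executing a policy, we count arithmetic operations and biased coin flips at unit cost.

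### 2.3 Online Settings

The online DM knows $B$, the quotas and the horizon $T$, but not the kernels or rewards. We use the two regrets of Wang, Xiong and Li (2024), with the true optimum as the benchmark:

$$\Delta^R_T=TV^{\rm opt}-\mathbb E\sum_{t\le T}\sum_nr_n(s_n(t),a_n(t)),\qquad \Delta_T^{n,F}=T\eta_n-\mathbb E\sum_{t\le T}a_n(t).$$

A model $(\hat P,\hat r)$ is *$\varepsilon$-close* if each transition row is within $\varepsilon$ of the true row in $\ell_1$ and each mean reward is within $\varepsilon$ of the true mean.

## 3 Flex-UCRL and Regret Analysis

### 3.1 The Flex-UCRL Algorithm

We convert activation probabilities into actions by *pivotal rounding* (Deville and Tillé 1998; Srinivasan 2001). It repeatedly makes a mean-zero transfer between two fractional coordinates so that one becomes integral, and finally rounds any remaining coordinate. It preserves all marginals, and the number of active arms is the floor or ceiling of their sum.

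A *padding epoch* applies pivotal rounding to the probabilities $\eta_n+\xi/2$. Padding respects the budget, explores, and builds a surplus toward every quota.

Put $\iota=\log(2NT)$ and $H=\lceil\sqrt T\rceil$. The constants $c_0,C_2$ and the length $T_0=\tilde O(\sqrt T)$ are fixed in Appendix E.

> **Algorithm 1: Flex-UCRL**
>
> 1. Pad for $T_0$ epochs. Divide the remaining time into $K$ episodes of length $H$.
> 2. For $k=1,\dots,K$:
>    - Compute empirical estimates $(\hat P,\hat r)$ and widths $\beta_n(s,a)=C\sqrt{\iota/m_n(s,a)}$, where $m_n(s,a)$ is the visit count so far.
>    - If $T\le e^{c_0N}$, find an edge solution for the model $(\hat P,\hat r+C_2\beta)$ and execute FlexRMAB for $H$ epochs.
>    - Otherwise, use the rule of Appendix E.3 on the joint state space, whose size is then polynomial in $T$.

**Optimistic planning.** Fix the planning model, and suppress hats and the arm index. Let $d_s$ be the row vector $P(\cdot\mid s,1)-P(\cdot\mid s,0)$. Define the *response function*

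$$\Gamma^{\pi,s}(z)=1+\sum_{k\ge1}z^k\,d_s(P^\pi)^{k-1}\pi .$$

Its $k$th coefficient is the effect of an activation in state $s$ on the probability of activation $k$ epochs later. For an arm that randomizes, write $\Gamma_n=\Gamma^{\pi_n,s_n^*}=\sum_k\gamma_{n,k}z^k$.

For a small constant $\kappa$, the arms used for feedback are

$$\mathcal F=\{n:\ \alpha_n=\eta_n,\ \ y_n(s_n^*,0)\ge\kappa,\ \ y_n(s_n^*,1)\ge\kappa\}.$$

Write $M=|\mathcal F|$ and $\langle f_n\rangle=M^{-1}\sum_{n\in\mathcal F}f_n$. We call the edge solution *flexible* if

$$\sum_{n\in\mathcal F}|\Gamma_n(z)|\ge\kappa M\qquad\text{for all complex }z\text{ with }|z|\le1.\tag{2}$$

Let $\ell_{n,j}$ be the probability that the chain $Q_n$, started from $\nu_n$ at time $0$, first visits $s_n^*$ at time $j$. Put $L_n(z)=\sum_{j\ge0}\ell_{n,j}z^j$. For suitable constants $J$, $C_1$ and $\rho_1<1$, a second LP finds real filters $\Theta_n(z)=\sum_{i<J}\theta_{n,i}z^i$ such that

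$$|\theta_{n,i}|\le C_1\rho_1^i,\qquad\big\|\langle\Gamma_n^{[J]}L_n^{[J]}\Theta_n\rangle-1\big\|_1\le\tfrac18 .\tag{3}$$

Here $[J]$ denotes truncation to degree below $J$, and $\|\cdot\|_1$ is the sum of the absolute values of the coefficients.

**Policy execution.** FlexRMAB uses small constants $c_1,\delta$ and the window length $W=\lceil\delta^{-1/2}\rceil$. It has two phases.

*Warm-up.* Keep $\lceil\delta^2M\rceil$ arms of $\mathcal F$ in reserve. Admit all other arms in batches of $\lceil\delta^3M\rceil$, one batch per epoch, and then wait $W$ epochs. Admitted arms follow $\pi_n$ independently, and the rest are passive. Let $t_0\le CN/M$ be the first epoch after this phase.

*Feedback.* From $t_0$ on, arms outside $\mathcal F$ keep following $\pi_n$ independently. The DM chooses one scalar $w(t)$ per epoch, with $w(t)=0$ before $t_0$. Each arm $n\in\mathcal F$ receives the command

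$$u_n(t)=\sum_{i<J}\theta_{n,i}\,w(t-i).$$

A command is added to the arm's activation probability at its next visit to $s_n^*$. If there is no visit within $J$ epochs, the command enters a backlog $b_n$, initially zero, which is drained slowly.

Formally, let $\chi_n(t,j)$ indicate that $t$ is the first visit to $s_n^*$ in $[t-j,t]$. Let ${\rm clip}$ be the projection onto $[-c_1\delta,c_1\delta]$. Set

$$\begin{aligned}
v_n(t)&=\chi_n(t,0)\,{\rm clip}(b_n(t)),\\
x_n(t)&=\sum_{j<J}\chi_n(t,j)\,u_n(t-j)+v_n(t),\\
b_n(t+1)&=b_n(t)-v_n(t)+u_n(t-J+1)\,\mathbf 1\{\text{no visit to }s_n^*\text{ in }[t-J+1,t]\}.
\end{aligned}\tag{4}$$

After drawing the actions outside $\mathcal F$, the DM solves the following affine equation for $w(t)$:

$$\sum_{n\in\mathcal F}\big(\pi_n(s_n(t))+x_n(t)\big)+\sum_{n\notin\mathcal F}a_n(t)=\sum_n\alpha_n .\tag{5}$$

It then applies pivotal rounding to the probabilities $\pi_n(s_n(t))+x_n(t)$, $n\in\mathcal F$.

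The episode *fails* if a warm-up draw would exceed $B$, or if (5) does not have a unique solution in $[-\delta,\delta]$. It also fails if a planning step is undefined. From a failure onward, all arms are passive until the episode ends. Since $\lceil\sum_n\alpha_n\rceil\le B$, the budget is always respected.

**Remark 1.** For identical arms, the matrix determinant lemma shows that $\Gamma$ has no zero in the closed unit disc exactly when the local stability condition of Hong et al. (2024b) holds. Condition (2) allows every $\Gamma_n$ to have such zeros, provided they are not common. We will prove (2) for regular instances rather than assume it.

### 3.2 Optimality and Regret Analysis

**Theorem 1 (Exponentially tight relaxation).** For a known regular instance, one can compute in polynomial time a feasible policy whose value $V$ satisfies

$$V^{\rm LP}-CN^2e^{-c\Pi^2/N}\le V\le V^{\rm opt}\le V^{\rm LP}.$$

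The policy uses $O(N)$ operations per epoch.

**Theorem 2 (Approximation scheme).** Consider known regular instances with $\Pi\ge\xi N$. For any $\varepsilon\in(0,1)$, one can compute $V^{\rm opt}$ to within $\varepsilon$, together with a feasible policy of value at least $V^{\rm opt}-\varepsilon$. The computation, and each epoch of the policy, take time polynomial in the input length and $1/\varepsilon$.

**Theorem 3 (Efficient learning).** On regular instances with $\Pi\ge\xi N$, for every $T$, Flex-UCRL runs in time polynomial in $N$ and $T$, never exceeds the budget, and satisfies

$$\Delta_T^R\le CN\sqrt T\,\iota^{C},\qquad\Delta_T^{n,F}\le0\quad\text{for every }n.$$

For $T\le e^{c_0N}$, the reward regret is at most $CN\sqrt{T\iota}$.

Both the exponent in Theorem 1 and the rate in Theorem 3 are optimal.

**Proposition 1.** The following hold within case (A), with absolute constants.

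1. For $1\le k\le m/16$, there is an instance with $N=2m+4k$, $\Pi=k$ and $V^{\rm LP}-V^{\rm opt}\ge ce^{-C\Pi^2/N}$.
2. For $N$ divisible by $4$ and any $T$, there is a family of instances with $\Pi\ge N/16$ on which every learner that guarantees $\Delta_T^{n,F}\le0$ has worst-case regret at least $cN\sqrt T$.

### 3.3 Proof Sketch

Three lemmas carry the argument. Complete proofs are in Appendices B–F.

**Lemma 1 (Fairness gives flexibility).** There is $\kappa>0$ with the following property for regular instances. Every edge solution of the true model is flexible and has $M\ge c\Pi$. If $\Pi\ge\xi N$, the same holds for every edge solution of every $\kappa$-close model.

*Proof sketch.* By duality, at least $c\Pi$ arms are held at their quotas. In cases (A) and (B), their response functions have no zeros in the disc. In case (C), few response functions are small at any one point.

**Lemma 2 (Filters).** Consider a flexible edge solution of a $p/(4\tau)$-close model, with $M\ge1$. There are constants $C_1$ and $\rho_1<1$ such that (3) is feasible whenever $J\ge C$.

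*Proof sketch.* Condition (2) gives a Bézout identity $\langle\Gamma_nL_n\Theta_n\rangle=1$ in analytic functions, with bounds independent of $M$.

**Lemma 3 (Tracking).** The constants of FlexRMAB can be chosen so that the following holds. Let $y$ be a flexible edge solution, with $M\ge1$, for a $p/(4\tau)$-close model with kernel $\hat P$. Suppose that

$$\epsilon_n(s,a):=\|\hat P_n(\cdot\mid s,a)-P_n(\cdot\mid s,a)\|_1\le cM/N\quad\text{for all }n,s,a.$$

Run FlexRMAB on the true system for any number $H$ of epochs, from any state. Put $\mathcal E_n=\mathbb E\sum_{t\le H}\epsilon_n(s_n(t),a_n(t))$. Then, for every arm $n$ and every $f:\mathcal S\times\{0,1\}\to[-1,1]$,

$$\Big|\mathbb E\sum_{t\le H}f(s_n(t),a_n(t))-H\,y_n\cdot f\Big|\le C\Big(\mathcal E_n+\frac1M\sum_{m=1}^N\mathcal E_m+\frac NM\big(1+H^2e^{-cM^2/N}\big)\Big).$$

*Proof sketch.* The filters cancel the delayed effects of earlier commands, so (5) keeps having a small solution. The backlog ensures that commands are delivered in full, even though they are correlated with the arms' states. Each arm's expected error is then essentially a multiple of the single number $\mathbb E\sum_tw(t)$, and the budget equation forces that number to be small.

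With a known model and $M=\Omega(N)$, each arm's expected *cumulative* error therefore stays bounded for exponentially many epochs. A little padding gives Theorem 1. For Theorems 2 and 3, either this accuracy suffices, or $N$ is logarithmic in $1/\varepsilon$ or $T$ and the joint state space has polynomial size.

## References

- Akbarzadeh, N.; Mahajan, A. 2022. On learning Whittle index policy for restless bandits with scalable regret. arXiv:2202.03463.
- Borell, C. 1974. Convex measures on locally convex spaces. *Ark. Mat.* 12.
- Deville, J.-C.; Tillé, Y. 1998. Unequal probability sampling without replacement through a splitting method. *Biometrika* 85.
- Gast, N.; Gaujal, B.; Yan, C. 2021. LP-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality. arXiv:2106.10067.
- Hajek, B. 1982. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14.
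- Hong, Y.; Xie, Q.; Chen, Y.; Wang, W. 2023. Restless bandits with average reward: breaking the uniform global attractor assumption. arXiv:2306.00196.
- Hong, Y.; Xie, Q.; Chen, Y.; Wang, W. 2024a. Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. arXiv:2402.05689.
- Hong, Y.; Xie, Q.; Chen, Y.; Wang, W. 2024b. Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882.
- Hong, Y.; Zhang, X.; Xie, Q.; Chen, Y.; Wang, W. 2026. Achieving an O(1/N) optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.
- Hörmander, L. 1967. Generators for some rings of analytic functions. *Bull. Amer. Math. Soc.* 73.
- Jaksch, T.; Ortner, R.; Auer, P. 2010. Near-optimal regret bounds for reinforcement learning. *JMLR* 11.
- Li, D.; Varakantham, P. 2022. Efficient resource allocation with fairness constraints in restless multi-armed bandits. arXiv:2206.03883.
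- Lovász, L.; Vempala, S. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30.
- Narasimha, D.; Gast, N. 2025. Model predictive control is almost optimal for heterogeneous restless multi-armed bandits. arXiv:2511.08097.
- Papadimitriou, C. H.; Tsitsiklis, J. N. 1999. The complexity of optimal queuing network control. *Math. Oper. Res.* 24.
- Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.
- Spielman, D. A.; Teng, S.-H. 2004. Smoothed analysis of algorithms. *J. ACM* 51.
- Srinivasan, A. 2001. Distributions on level-sets with applications to approximation algorithms. *FOCS*.
- Vidyasagar, M. 1985. *Control System Synthesis: A Factorization Approach*. MIT Press.
- Wang, S.; Xiong, G.; Li, J. 2024. Online restless multi-armed bandits with long-term fairness constraints. *AAAI*. arXiv:2312.10303.
- Whittle, P. 1988. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.* 25A.
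- Wu, T.; Zurek, M.; Wang, W.; Xie, Q. 2026. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095.
- Yan, C.; Wang, W.; Ying, L. 2024. Achieving Õ(1/N) optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.
- Yu, K.; Bae, S.; Lee, D. 2026. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093.
- Zamir, N.; Hou, I-H. 2026. Restless bandits with individual penalty constraints: near-optimal indices and deep reinforcement learning. arXiv:2604.04101.
- Zhang, J. 2024. Leveraging nondegeneracy in dynamic resource allocation. Working paper.
- Zhang, X.; Hong, Y.; Wang, W. 2025. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072.

## A Related Work

**Offline RMAB.** Gaps in this paragraph are per arm. The closest results are those of Gast, Gaujal and Yan (2021) and Hong et al. (2024b), who obtain exponentially small gaps for identical arms without quotas. The idea of absorbing fluctuations in a randomizing state comes from this line of work. Hong et al. (2024b) also show that local instability can force an $\Omega(1/\sqrt N)$ gap to the LP. For identical arms, Hong et al. (2026) obtain $O(1/N)$ with several resources, and Yan, Wang and Ying (2024) obtain $\tilde O(1/N)$ for degenerate finite-horizon problems with a unique LP solution. For heterogeneous arms with average reward, the guarantees are of order $1/\sqrt N$ up to logarithms (Zhang, Hong and Wang 2025; Narasimha and Gast 2025). For finite horizons, J. Zhang (2024) gives heterogeneous bounds that improve with the degree of non-degeneracy. Index policies under per-arm constraints are studied by Li and Varakantham (2022) and Zamir and Hou (2026).

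**Online RMAB.** The efficient algorithms of Akbarzadeh and Mahajan (2022) and Wang, Xiong and Li (2024) compete with index policies. Wu et al. (2026) use a generative model and retain an $O(1/\sqrt N)$ gap per heterogeneous arm. Yu, Bae and Lee (2026) give an efficient $\sqrt T$ algorithm for tabular constrained MDPs, but the tabular representation of our problem is exponential in $N$.

**Borrowed tools.** The episodic optimistic scheme follows Jaksch, Ortner and Auer (2010) and Wang, Xiong and Li (2024); we use none of their regret bounds. Stabilization through Bézout identities is classical (Vidyasagar 1985). Lemma 2 uses Hörmander's (1967) $\bar\partial$ construction. The warm-up resembles the set expansion of Hong et al. (2024a), and Lemma 5 adapts the virtual-copy coupling of Hong et al. (2023). Switching to exhaustive computation at exponentially small accuracy is a standard device in approximate counting.

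## B Proof of Lemma 1

### B.1 Single-arm estimates

Call a model *admissible* if it is $p/(4\tau)$-close. Fix an arm of such a model and a policy $\pi$, with matrix $Q$, stationary distribution $\nu$ and occupancy measure $y$. Every entry of $Q^\tau$ is at least $3p/4$. Hence, for a constant $\rho<1$,

$$\nu(s)\ge3p/4,\qquad\|Q^k(s,\cdot)-\nu\|_1\le C\rho^k,$$

and the chain avoids a given state for $k$ epochs with probability at most $C\rho^k$. In particular $|\gamma_{n,k}|+\ell_{n,k}\le C\rho^k$.

For a function $f(s,a)$, let $f^\pi(s)$ be its mean under $\pi$, and define

$$h=\sum_{k\ge0}(Q^kf^\pi-y\cdot f),\qquad A_f(s)=f(s,1)-f(s,0)+d_sh .$$

Both are bounded by $C\|f\|_\infty$, and

$$f(s,a)+\hat P(\cdot\mid s,a)h-h(s)=y\cdot f+(a-\pi(s))A_f(s).\tag{6}$$

Let $y'$ be the occupancy measure of a policy $\pi'$ under a kernel whose rows are within $\varepsilon$ of those of $\hat P$, and let $\nu'$ be its state marginal. Integrating (6) against $y'$ gives

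$$|y'\cdot f-y\cdot f|\le C\|f\|_\infty\Big(\varepsilon+\sum_s\nu'(s)|\pi'(s)-\pi(s)|\Big).\tag{7}$$

**Lemma 4.** In an admissible model $(\hat P,\hat r)$, each $\hat R_n$ is concave and $C$-Lipschitz. Let $y$ be an occupancy measure of rate $\alpha$ under another kernel, whose rows differ from those of $\hat P_n$ by $\epsilon(s,a)$ in $\ell_1$. Then

$$y\cdot\hat r_n\le\hat R_n(\alpha)+C\,y\cdot\epsilon .\tag{8}$$

In particular, $|\hat R_n-R_n|\le C\varepsilon$ for an admissible $\varepsilon$-close model.

*Proof.* Concavity follows from the LP definition. Apply (7) with $\pi\equiv0$ and with $\pi\equiv1$. This gives $|\hat R_n(\alpha)-\hat R_n(0)|\le C\alpha$ and $|\hat R_n(\alpha)-\hat R_n(1)|\le C(1-\alpha)$. By concavity, all slopes are bounded.

Take a supporting slope $\lambda$ at $\alpha$ with $|\lambda|\le C$. The single-arm MDP with reward $\hat r_n-\lambda(a-\alpha)$ has optimal gain $\hat R_n(\alpha)$. Its optimality equation (Puterman 1994, Chapter 8) gives

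$$\hat r_n(s,a)-\lambda(a-\alpha)+\hat P_n(\cdot\mid s,a)h-h(s)\le\hat R_n(\alpha),$$

where $h$ is the bias of a stationary policy, so $\|h\|_\infty\le C$. Integrating against $y$ proves (8). Applying (8) in both directions proves the last claim. ∎

### B.2 Many quotas bind

Take an edge solution of an admissible model with price of fairness $\hat\Pi$. Put $\mathcal B=\{n:\alpha_n=\eta_n>0\}$.

Let $\lambda\ge0$ be an optimal multiplier for the budget. Each $\alpha_n$ maximizes $\hat R_n(\alpha)-\lambda\alpha$ on $[\eta_n,1]$. If $\lambda$ exceeded the Lipschitz constant in Lemma 4, every $\alpha_n$ would equal $\eta_n$. The budget would then be slack, contradicting complementary slackness. So $\lambda\le C$.

By weak duality for the problem without quotas,

$$\hat\Pi\le\sum_n\Big[\max_{0\le\alpha\le1}\big(\hat R_n(\alpha)-\lambda\alpha\big)-\big(\hat R_n(\alpha_n)-\lambda\alpha_n\big)\Big].$$

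By concavity, the terms with $n\notin\mathcal B$ vanish. The others are at most $C$. Thus $|\mathcal B|\ge c\hat\Pi$.

If $\Pi\ge\xi N$ and the model is $\kappa$-close with $\kappa$ small, Lemma 4 gives $\hat\Pi\ge\Pi/2$. In every situation covered by Lemma 1, therefore, $|\mathcal B|\ge c\Pi$.

### B.3 Binding arms are flexible

We use two observations.

**(O1)** If $\alpha_n$ is at distance at least $\varepsilon$ from the rate of every deterministic policy, then arm $n$ randomizes and $\min_ay_n(s_n^*,a)\ge c\varepsilon$.

This follows from (7) with $f(s,a)=a$ and $\pi'=\pi_n$, taking for $\pi$ each of the two deterministic roundings of $\pi_n$.

**(O2)** If $\pi$ and $\sigma$ differ only at $s$, then $|\Gamma^{\pi,s}(z)|\ge c|\Gamma^{\sigma,s}(z)|$ for $|z|\le1$.

To prove this, write $\pi=\sigma+q\mathbf 1_s$, so that $P^\pi=P^\sigma+q\mathbf 1_sd_s$. For $|z|<1$ put $v=(I-zP^\pi)^{-1}\pi$. Then $\Gamma^{\pi,s}=1+zd_sv$ and $(I-zP^\sigma)v=\sigma+q\Gamma^{\pi,s}\mathbf 1_s$. It follows that

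$$\Gamma^{\sigma,s}=\Gamma^{\pi,s}\Big(1-q\sum_{k\ge1}z^kd_s(P^\sigma)^{k-1}\mathbf 1_s\Big).$$

The last factor is bounded by $C$. Continuity extends the inequality to $|z|=1$.

Note also that $\Gamma^{\sigma,s}\equiv1$ when $\sigma$ is constant, because the entries of $d_s$ sum to zero.

**Case (A).** Let $n\in\mathcal B$. Every state has mass at least $3p/4>\alpha_n$, so no state is always active. The arm is therefore passive outside $s_n^*$, with $y_n(s_n^*,1)\ge\xi$ and $y_n(s_n^*,0)\ge p/4$. By (O2) with $\sigma\equiv0$, we have $|\Gamma_n|\ge c$ on the disc. For small $\kappa$, this gives $\mathcal F=\mathcal B$ and (2).

**Case (B).** By (7), the rates of deterministic policies change by $O(\kappa)$ in a $\kappa$-close model. So (O1) applies to every $n\in\mathcal B$. Since $S=2$, the policy $\pi_n$ agrees outside $s_n^*$ with a constant policy. Conclude by (O2) as in case (A).

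**Case (C).** We first record a small-ball bound. Let $X$ have density at most $\phi$ on the simplex. Let $f$ be a complex affine function with $|f(x_0)|\ge\xi$ at some point $x_0$ of the simplex. Then

$$\mathbb P(|f(X)|\le\varepsilon)\le C\varepsilon\qquad(\varepsilon\le\xi/2).\tag{9}$$

Indeed, rotate $f$ so that $f(x_0)$ is positive. If the event is nonempty, the gradient of $\operatorname{Re}f$ along the simplex has norm at least $c$. The event then lies in a slab of width $C\varepsilon$.

Fix an arm, a deterministic policy $\sigma$, a state $s$ and a point $z$ of the disc. Condition on all rows except $X=P(\cdot\mid s,1)$.

- Suppose $\sigma(s)=0$. Then $P^\sigma$ does not involve $X$. Thus $\Gamma^{\sigma,s}(z)$ is affine in $X$, and it equals $1$ at $X=P(\cdot\mid s,0)$.
- Suppose $\sigma(s)=1$. The renewal formula shows that the rate $\alpha^\sigma$ satisfies $\alpha^\sigma-\eta_n=\nu^\sigma(s)(1-\eta_n+Xv)$. Here $v(s')$ is the expected sum of $\sigma-\eta_n$ from $s'$ before hitting $s$, and $v(s)=0$. The vector $v$ does not depend on $X$. The second factor is therefore affine in $X$, and it is at least $\xi$ when $X$ is the point mass at $s$. Also $\nu^\sigma(s)\ge p$.

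Call an arm *bad at $z$* if $|\Gamma^{\sigma,s}(z)|\le\varepsilon$ for some deterministic $\sigma$ and some $s$ with $\sigma(s)=0$, or if $|\alpha^\sigma-\eta_n|\le\varepsilon$ for some deterministic $\sigma\not\equiv0$. By (9), this has probability at most $C\varepsilon$, independently across arms.

Appendix B.2 gives $|\mathcal B|\ge c'N$. Choose a small constant $\varepsilon\le\xi/2$ such that each arm is bad with probability at most $c'/4$. Take a $c\varepsilon$-net of the disc. By Hoeffding's inequality, with probability at least $1-Ce^{-cN}$, at most $c'N/2$ arms are bad at each net point.

Response functions are $C$-Lipschitz in $z$. In a $\kappa$-close model their $k$th coefficients change by at most $C\min(k\kappa,\rho^k)$, so the functions change by $O(\sqrt\kappa)$. Rates change by $O(\kappa)$.

Now fix any $z$ in the disc. At least $c'N/2$ arms of $\mathcal B$ are not bad at the nearest net point. Their quotas are also at least $\xi$ away from the rate $0$ of the passive policy. For small $\kappa$, (O1) and (O2) place these arms in $\mathcal F$ and give $|\Gamma_n(z)|\ge c\varepsilon$. This proves $M\ge cN\ge c\Pi$ and (2). ∎

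## C FlexRMAB Policy Properties

### C.1 Proof of Lemma 2

Decomposing at the first visit gives $\nu_n(s_n^*)=\sum_{j\le k}\ell_{n,j}Q_n^{k-j}(s_n^*,s_n^*)$ for every $k$. Hence, for $|z|<1$,

$$\nu_n(s_n^*)=L_n(z)\cdot(1-z)\sum_{k\ge0}Q_n^k(s_n^*,s_n^*)z^k .$$

Geometric mixing bounds the factor multiplying $L_n(z)$ by $C$. So $|L_n|\ge c$ on the closed unit disc.

Put $G_n=\Gamma_nL_n$. These functions and their derivatives are uniformly bounded on $|z|\le\rho^{-1/2}$. By (2) and Cauchy–Schwarz, $\langle|G_n|^2\rangle\ge c$ on the unit disc. The same bound, with a smaller constant, therefore holds on a disc $\mathbb D$ of constant radius $1/\rho_1>1$.

Set $\varphi_n=\overline{G_n}/\langle|G_m|^2\rangle$. These functions are smooth, they and their first derivatives are bounded by $C$, and $\langle G_n\varphi_n\rangle=1$. Define the Cauchy transforms

$$\psi_{nm}(z)=\frac1\pi\iint_{\mathbb D}\frac{(\varphi_n\bar\partial\varphi_m)(\zeta)}{z-\zeta}\,dA(\zeta).$$

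They are bounded by $C$ and satisfy $\bar\partial\psi_{nm}=\varphi_n\bar\partial\varphi_m$ inside $\mathbb D$. Let

$$\tilde\Theta_n=\varphi_n+\frac1M\sum_{m\in\mathcal F}(\psi_{nm}-\psi_{mn})G_m .$$

Since $\langle G_m\varphi_m\rangle=1$ and $\langle G_m\bar\partial\varphi_m\rangle=0$, we get $\bar\partial\tilde\Theta_n=0$. By antisymmetry, $\langle G_n\tilde\Theta_n\rangle=1$.

Thus $\tilde\Theta_n$ is analytic and bounded by a constant $C_1$ on $\mathbb D$. Its $i$th Taylor coefficient is at most $C_1\rho_1^i$ in modulus. Taking real parts of the coefficients preserves the identity, because $G_n$ has real coefficients. Truncating all three factors changes the identity by $O(\rho_1^J)$ in $\|\cdot\|_1$. This proves (3). ∎

### C.2 Proof of Lemma 3

We choose $c_1$ small, then $J$ large, then $\delta$ small. The permitted model error is $\delta^3M/N$. In Steps 1–3, constants inside $O(\cdot)$ do not depend on $c_1,J,\delta$. We may assume $M\ge\delta^{-3}$ and $H\ge t_0$, since otherwise the claimed bound is trivial.

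We analyze an auxiliary process that never stops. At a failure it ignores the budget, sets $w(t)=0$, and continues. It agrees with the real process until the first failure. In the auxiliary process, always

$$|w(t)|\le\delta,\qquad|u_n(t)|=O(\delta),\qquad|x_n(t)|=O(J\delta)\le\kappa .$$

Moreover $x_n(t)=0$ unless $s_n(t)=s_n^*$, where $\pi_n\in[\kappa,1-\kappa]$. So all activation probabilities lie in $[0,1]$. We put $x_n(t)=0$ for $t<t_0$ and for $n\notin\mathcal F$.

**Step 1: Concentration.** Call an estimate at a given epoch *likely* if it fails with probability at most $Ce^{-cM^2/N}$.

During warm-up all arms evolve independently, and arms outside $\mathcal F$ always do. By mixing and (7), such an arm admitted $k$ epochs ago is active with probability $\alpha_n+O(\rho^k+\delta^3M/N)$. These errors sum to $O(\delta^3M)$. During warm-up, the reserve leaves slack at least $\kappa\delta^2M$. By Hoeffding's inequality, it is likely that a given warm-up epoch respects the budget. For $t\ge t_0$, it is likely that

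$$\Big|\sum_{n\notin\mathcal F}(a_n(t)-\alpha_n)\Big|\le\delta^2M.\tag{10}$$

Let $\mathcal H_t$ be the history just before the actions in $\mathcal F$ are drawn at epoch $t$. Let $g_n:\mathcal S\to[-1,1]$ be $\mathcal H_t$-measurable. Pivotal rounding is a martingale with at most $M$ steps, each changing at most two coordinates by at most $1$. The subsequent transitions are conditionally independent. By Azuma's inequality, it is likely that

$$\big|\langle g_n(s_n(t+1))\rangle-\mathbb E[\langle g_n(s_n(t+1))\rangle\mid\mathcal H_t]\big|\le\delta^2.\tag{11}$$

This also holds for the independent draws of the warm-up. We draw two consequences for $t\ge t_0$.

First, telescope:

$$\pi_n(s_n(t))-Q_n^W\pi_n(s_n(t-W))=\sum_{k=1}^W\big[Q_n^{k-1}\pi_n(s_n(t-k+1))-Q_n^k\pi_n(s_n(t-k))\big].$$

Given $\mathcal H_{t-k}$, the $k$th term has mean $\gamma_{n,k}x_n(t-k)+O(\delta^3)$. The only exceptions are reserve arms before $t_0$, which form an $O(\delta^2)$ fraction of $\mathcal F$. Also $Q_n^W\pi_n=\alpha_n+O(\rho^W)$. By (11), it is likely that

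$$\langle\pi_n(s_n(t))-\alpha_n\rangle=\sum_{k=1}^W\langle\gamma_{n,k}x_n(t-k)\rangle+O(W\delta^2).\tag{12}$$

Second, fix $j<J$ and deterministic weights $|q_n|\le1$. For $t-W\le t'\le t$, let $Z_n(t')$ be the probability that $\chi_n(t,j)=1$ if the path observed through $t'$ were continued using $Q_n$. Then $Z_n(t)=\chi_n(t,j)$ and $Z_n(t-W)=\ell_{n,j}+O(\rho^{W-J})$. With the same exceptions, each increment of $Z_n$ has conditional mean $O(|x_n|+\delta^3)=O(J\delta)$. By (11), it is likely that

$$\langle q_n(\chi_n(t,j)-\ell_{n,j})\rangle=O(WJ\delta).\tag{13}$$

**Step 2: Failures are rare.** Fix $t\ge t_0$. Assume (10) and (12). Also assume (13) at the epochs $t-k\ge t_0$, for all $0\le k\le W$ and $i,j<J$, with weights proportional to $\gamma_{n,k}\theta_{n,i}=O(\rho^k\rho_1^i)$. This is a constant number of likely events, and none depends on the choice of $w(t)$.

For a candidate $w(t)\in[-\delta,\delta]$, let $D(w(t))$ be the left side of (5) minus the right side, divided by $M$. Substituting (4), we obtain

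$$\begin{aligned}
D(w(t))&=\sum_{k=0}^W\langle\gamma_{n,k}x_n(t-k)\rangle+O(W\delta^2)\\
&=\sum_{k=0}^W\sum_{i,j<J}\langle\gamma_{n,k}\ell_{n,j}\theta_{n,i}\rangle\,w(t-k-j-i)+O(c_1\delta+WJ^2\delta^2).
\end{aligned}$$

By (3) and our choice of constants,

$$|D(w(t))-w(t)|\le\delta\big(\tfrac18+O(\rho^J+c_1+J^2\sqrt\delta)\big)\le\delta/2 .$$

The affine function $D$ thus changes sign on $[-\delta,\delta]$ and has a unique root there. A union bound over epochs shows that the probability of any failure satisfies

$$p_{\rm fail}\le CHe^{-cM^2/N}.$$

**Step 3: Backlogs are bounded.** For $t\ge t_0$ and $n\in\mathcal F$, the conditional law of $s_n(t+1)$ is within $O(J\delta)$ of $Q_n(s_n(t),\cdot)$. Hence, given any history, the arm is at $s_n^*$ after $\tau$ epochs with probability at least $p/2$.

In a block of $J^2$ epochs, the conditional expected number of visits is therefore at least $cJ^2$. The conditional expected number of commands entering the backlog is $O(J+J^2e^{-cJ})$. Here $c$ depends only on $\tau$ and $p$.

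Suppose $|b_n|$ starts the block above a sufficiently large constant. Then every visit reduces it by $c_1\delta$, so its expected change over the block is at most

$$O\big(\delta(J+J^2e^{-cJ})\big)-c\,c_1\delta J^2 .$$

This is a negative constant when $J$ is large. The change over a block is also bounded. A second-order expansion, as in Hajek (1982), then gives $\mathbb Ee^{c|b_n(t+J^2)|}\le(1-c')\,\mathbb Ee^{c|b_n(t)|}+C$ for small enough constants $c,c'$. Thus $\sup_t\mathbb E|b_n(t)|\le C$.

Every command has been delivered, has passed into the backlog, or is among the last $J$ issued. With $\bar w=\mathbb E\sum_{t\le H}w(t)$, it follows that

$$\Big|\mathbb E\sum_{t\le H}x_n(t)-\Theta_n(1)\,\bar w\Big|\le C.\tag{14}$$

**Step 4: Frequencies.** Sum (6) along the path from $t_0$ to $H$, take expectations, and use (14). This gives

$$\mathbb E\sum_{t=t_0}^H\big(f(s_n(t),a_n(t))-y_n\cdot f\big)=A_f(s_n^*)\Theta_n(1)\,\bar w+O(1+\mathcal E_n),\tag{15}$$

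where the first term on the right is absent for $n\notin\mathcal F$.

Take $f(s,a)=a$, for which $A_f(s_n^*)=\Gamma_n(1)$, and sum over all arms. By (5), the left sides total $O(NHp_{\rm fail})$. Since $L_n(1)=1$, (3) gives $\langle\Gamma_n(1)\Theta_n(1)\rangle\ge3/4$. Therefore

$$|\bar w|\le\frac CM\Big(N+\sum_m\mathcal E_m+NHp_{\rm fail}\Big).$$

Insert this in (15) for general $f$, and add $O(t_0)=O(N/M)$ for the warm-up. Passing to the real process changes each single-arm expectation, including each $\mathcal E_m$, by $O(Hp_{\rm fail})$. The lemma follows. ∎

## D Proofs of Theorems 1 and 2

**Proof of Theorem 1.** If $\Pi=0$, pad forever; the bound is trivial. Otherwise, Lemma 1 gives a flexible edge solution with $M\ge c\Pi$.

Apply Lemma 3 with the true model and $H=\lceil e^{cM^2/(2N)}\rceil$. Its error bound is at most $D=CN/M$. Alternate FlexRMAB episodes of length $H$ with $H'=\lceil2D/\xi\rceil$ padding epochs.

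From any starting state, the expected number of activations of arm $n$ in one cycle is at least

$$H\alpha_n-D+H'(\eta_n+\xi/2)\ge(H+H')\eta_n .$$

So the policy is feasible. Its expected reward per cycle is at least $HV^{\rm LP}-ND$. Its gap to $V^{\rm LP}$ is therefore at most $N(D+H')/H\le CN^2e^{-c\Pi^2/N}$. ∎

**Proof of Theorem 2.** If $\varepsilon\ge CN^2e^{-c\xi^2N}$, return $V^{\rm LP}$ and the policy of Theorem 1.

Otherwise $N\le C\log(2/\varepsilon)$. The joint MDP, whose actions respect the budget, has at most $(2S)^N=(2/\varepsilon)^{O(1)}$ state-action pairs. Solve the LP that maximizes reward over its stationary occupancy measures subject to the quotas. As with (1), its value is at least $V^{\rm opt}$.

The following policy attains that value. In round $j$, draw a joint state from the state marginal of the optimal measure. Stay passive until that state is reached, and then follow the measure's stationary policy for $j$ epochs.

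By Assumption 1, the waiting times have uniformly geometric tails, so they occupy a vanishing fraction of time. The remaining segments are independent and stationary. Their counts have variance at most $j^2$, while the elapsed time is of order $j^2$. By Kolmogorov's strong law, the empirical frequencies converge almost surely to the optimal measure. Bounded convergence gives feasibility and optimality. ∎

## E Proof of Theorem 3

### E.1 Confidence bounds

For a large constant $C_3$, take $T_0=C_3\sqrt{T\iota}$ if $T\le e^{c_0N}$, and $T_0=(C_3N\iota)^{C_3}\sqrt T$ otherwise. In the second case $N\le c_0^{-1}\log T$, so always $T_0\le C\sqrt T\iota^C$.

If $T_0\ge T$, pad throughout; the theorem is then immediate. Otherwise $T_0\ge C_3^2\iota$. Increase $T_0$ by at most $H$ so that $T-T_0=KH$ for an integer $K$.

Under padding, given any history, each arm is at each state-action pair $\tau$ epochs later with probability at least $p\xi/2$. By the inequalities of Azuma and Hoeffding and a union bound, the following hold with probability at least $1-(NT)^{-3}$:

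- after padding, every visit count is at least $cT_0\ge H$;
- in every episode, the errors in all estimated rows and mean rewards are at most the widths $\beta_n(s,a)$.

Let $\mathcal G_k$ be the event that the first statement holds and the second holds for episode $k$. It is determined at the start of that episode. On $\mathcal G_k$, all widths are at most $C\sqrt{\iota/T_0}$.

Under the first statement, a count at most doubles during an episode. Summing $m^{-1/2}$ over visits then gives, for each arm,

$$\sum_{t>T_0}\beta_n(s_n(t),a_n(t))\le C\sqrt{T\iota},\tag{16}$$

where each term uses the width of its own episode.

### E.2 Horizons with $T\le e^{c_0N}$

Choose $C_2$ to exceed the constant in (8) by $1$, and put $\tilde r=\hat r+C_2\beta$. For large $C_3$, on $\mathcal G_k$ the model $(\hat P,\tilde r)$ is admissible and $\kappa$-close. By (8), its reward curves dominate the true ones. Its LP value is therefore at least $V^{\rm LP}$.

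Lemma 1 gives flexibility with $M\ge cN$, and the widths are small enough for Lemma 3. Choose $c_0$ so that $H^2e^{-cM^2/N}\le C$.

Apply Lemma 3 conditionally in each episode, with $f=\tilde r_n/2$ and with $f(s,a)=a$. Use $r_n\ge\tilde r_n-C\beta_n$, sum over episodes, and apply (16). The exceptional events contribute $O(1)$ per arm. We obtain

$$\mathbb E\sum_{t>T_0}\sum_nr_n(s_n(t),a_n(t))\ge KHV^{\rm LP}-CN\sqrt{T\iota},\qquad\mathbb E\sum_{t>T_0}a_n(t)\ge KH\eta_n-C\sqrt{T\iota},$$

with constants independent of $C_3$.

Padding costs at most $NT_0$ in reward and gives each arm an expected surplus of $\xi T_0/2$. For large $C_3$, both regret bounds follow. Each episode requires only LPs of size polynomial in $N$ and $\log T$.

### E.3 Horizons with $T>e^{c_0N}$

Now $N=O(\log T)$, and the joint MDP has $T^{O(1)}$ state-action pairs. In this subsection, $\tilde O$ hides fixed powers of $N$ and $\iota$, independently of $C_3$. We use exponential weights over the fairness multipliers, with a pessimistic estimate of the dual function as a regularizer. We need two lemmas.

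**Lemma 5.** Consider the joint MDP with admissible kernels, whose reward is a sum of $N$ single-arm terms bounded by $b$ in absolute value. Its optimality equation $g+h=\max_{\mathbf a}(r+Ph)$ has a solution with constant $g$, computable by linear programming, with $\|h\|_\infty\le CNb$.

*Proof.* The all-passive policy is irreducible. Let $g$ be the value of the occupancy LP, and let $\mathbf s_0$ have positive mass in an optimal solution. Consider the functions satisfying $g+h\ge r+Ph$ for all actions and $h(\mathbf s_0)=0$. This set is nonempty by duality, bounded below by irreducibility, and closed under minima. Its smallest element solves the equation away from $\mathbf s_0$ by minimality, and at $\mathbf s_0$ by complementary slackness.

To compare two joint states $\mathbf s$ and $\mathbf s'$, run a virtual system from $\mathbf s'$ under a policy that is greedy for $h$. Start the real system from $\mathbf s$. Each real arm stays passive and moves independently until it meets its virtual copy. From then on, the two share actions and transitions.

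The real active set is contained in the virtual one, so the budget holds. Each pair meets within any $\tau$ epochs with conditional probability at least $3p/4$. The expected total reward difference is thus at most $CNb$. Sum the optimality equation along the virtual path and the corresponding inequality along the real path. Letting the horizon grow gives $h(\mathbf s')-h(\mathbf s)\le CNb$. ∎

**Lemma 6.** Let $F$ be continuous and convex on a cube in $\mathbb R^N$. Let $\mathbb E_F$ denote expectation under the density proportional to $e^{-F}$, and let $\bar\mu$ be its mean. Suppose $Y+F/m$ is affine, $Y\le\zeta$ everywhere, and $Y(\bar\mu)\ge-\zeta$. If $m>0$ and $\zeta+N/m\le c$, then

$$-\log\mathbb E_Fe^{-Y}\ge Y(\bar\mu)-C(\zeta^2+N/m).$$

*Proof.* We may assume $\min F=0$. Contract the cube toward a minimizer by the factor $1-\sigma$. By convexity, this change of variables gives $\mathbb E_Fe^{\sigma F}\le(1-\sigma)^{-N}$ for $0<\sigma<1$. In particular $\mathbb E_FF\le N$.

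Put $A=Y+F/m$. Then $\mathbb E_FA=A(\bar\mu)\ge Y(\bar\mu)\ge-\zeta$ and $A\le\zeta+F/m$. Consequently $Z=A-\mathbb E_FA$ satisfies

$$\mathbb E_F|Z|=2\,\mathbb E_FZ^+\le4\zeta+2N/m .$$

Borell's (1974) lemma states that $(\mathbb E|Z|^j)^{1/j}\le Cj\,\mathbb E|Z|$ for all $j\ge1$ when $Z$ is an affine function of a log-concave random vector. Expanding the exponential gives $\log\mathbb E_Fe^{-2Z}\le C(\zeta+N/m)^2$. Finally, Cauchy–Schwarz gives

$$\mathbb E_Fe^{-Y}\le e^{-\mathbb E_FA}\,(\mathbb E_Fe^{-2Z})^{1/2}\,(1-2/m)^{-N/2},$$

which proves the claim. ∎

**The dual function.** For $\mu\ge0$, let $g(\mu)$ be the optimal gain of the true joint MDP with reward

$$r^\mu=\sum_n\big(r_n(s_n,a_n)+\mu_n(a_n-\eta_n)\big).$$

This function is convex, $g\ge V^{\rm opt}$, and $g(0)\le N$. Activating with probabilities $\eta_n+\xi$ shows that $g(\mu)\ge\xi\|\mu\|_1$. So $g$ attains its minimum $V^*\ge V^{\rm opt}$ at some $\mu^*$ with $\|\mu^*\|_1\le N/\xi$. Put $\mathcal M=[0,N/\xi+1]^N$.

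Let $\Xi=CN^2$ with $C$ large. In episode $k$, define $g_k^\pm$ like $g$, using the estimated kernels and the rewards $\hat r_n\pm\Xi\beta_n$. On $\mathcal G_k$ we have $\Xi\beta_n\le1$. By Lemma 5, the corresponding biases $h^\pm$ have norm at most $\Xi-1$ for all $\mu\in\mathcal M$.

Put $e=\Xi\sum_n\beta_n(s_n,a_n)$. Rows of the estimated joint kernel have error at most $\sum_n\beta_n$. Under the true joint kernel $P$, therefore,

$$r^\mu+Ph^+-h^+\le g_k^+,\qquad r^\mu+Ph^--h^-\le g_k^-+2e.\tag{17}$$

At the respective greedy actions, the two left sides are at least $g_k^+-2e$ and $g_k^-$. In particular, $g_k^-\le g\le g_k^+$.

**The rule.** Let $X_k(\mu)$ be the sum of $r^\mu$ along episode $k$. Define

$$\bar V_k=\min_{j\le k}\min_{\mathcal M}g_j^+,\qquad U_k=\big(\max_{j\le k}g_j^--\bar V_k\big)^+,\qquad F_k=\sum_{j<k}(X_j-H\bar V_j)+m_kHU_k ,$$

where $m_k=K+1-k+CN$ and $U_{K+1}=U_K$. The functions $U_k$ are nonnegative, convex and nondecreasing in $k$. On the events $\mathcal G_j$, $j\le k$, we have $\bar V_k\ge V^*$.

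Let $\bar\mu_k$ be the mean of the density proportional to $e^{-\omega F_k}$ on $\mathcal M$, with $\omega$ specified below. The unknown mean rewards add only a constant to $F_k$, so the DM knows this density. It computes $\mu_k\in\mathcal M$ with $\|\mu_k-\bar\mu_k\|_1\le1/T$. During episode $k$ it plays the greedy policy for $g_k^+(\mu_k)$. If a step is undefined, it stays passive.

Evaluating $g_j^\pm$ and minimizing $g_j^+$ are LPs of size $T^{O(1)}$. A log-concave density on a cube, given by an evaluation oracle and with polynomially bounded log-oscillation, can be sampled to inverse-polynomial total variation error in polynomial time (Lovász and Vempala 2007). Averaging polynomially many samples gives $\mu_k$, with failure probability at most $T^{-4}$.

**Analysis.** Let $e_k$ be the sum of $e$ along episode $k$. On the good events, $e_k\le NH$, and $\sum_ke_k=\tilde O(\sqrt T)$ by (16). Put

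$$Y_k=X_k-H\bar V_k-HU_k .$$

Note that $g_k^-\le\bar V_k+U_k\le g_k^+$, and that $Y_k$ is $2H$-Lipschitz in $\ell_1$.

Sum the second inequality in (17) along the episode. Apply Azuma's inequality on a $1/T$-net of $\mathcal M$, whose size has logarithm $O(N\iota)$. Similarly, sum the greedy lower bound for $h^+$ at $\mu_k$, both within each episode and over all episodes. For a deterministic $\zeta=\tilde O(\sqrt H)$ and $\zeta_k=2e_k+\zeta$, with probability $1-O(T^{-2})$ we obtain

$$Y_k\le\zeta_k\ \text{on }\mathcal M,\qquad Y_k(\bar\mu_k)\ge-\zeta_k,\qquad\sum_kY_k(\bar\mu_k)\ge-\tilde O(\sqrt T).\tag{18}$$

The last estimate uses a single martingale over the whole horizon, together with $K\le\sqrt T$ boundary terms of size $O(\Xi)$.

Choose $\omega=c/(2NH+\zeta)$. Let $\Psi(F)=-\omega^{-1}\log\int e^{-\omega F}$, where the integral is taken with respect to the uniform probability measure on $\mathcal M$.

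We have $F_{k+1}\ge F_k+Y_k$, and $Y_k+F_k/m_k$ is affine. Apply Lemma 6 to $\omega F_k$ and $\omega Y_k$. Since $\Psi(F_1)\ge0$, (18) gives

$$\Psi(F_{K+1})\ge\sum_kY_k(\bar\mu_k)-C\omega\sum_k\zeta_k^2-\frac{CN}{\omega}\sum_k\frac1{m_k}\ge-\tilde O(\sqrt T).$$

Here we used $\sum_k\zeta_k^2\le C(K\zeta^2+NH\sum_ke_k)=\tilde O(T)$.

The function $F_{K+1}$ is $\tilde O(T)$-Lipschitz. Integrating near a minimizer shows that $\min F_{K+1}\ge\Psi(F_{K+1})-\tilde O(1/\omega)$. Also $m_{K+1}HU_K=\tilde O(\sqrt T)$. Hence $X=\sum_kX_k$ satisfies

$$X(\mu)\ge KHV^*-\tilde O(\sqrt T)\qquad\text{for all }\mu\in\mathcal M.\tag{19}$$

Taking $\mu=0$ bounds the reward regret after padding.

For fairness, the true optimality equation at $\mu^*$ and Azuma's inequality give $X(\mu^*)\le KHV^*+\tilde O(\sqrt T)$ with probability $1-O(T^{-2})$. Apply (19) at the point obtained by increasing the $n$th coordinate of $\mu^*$ by $1$, and subtract. This yields

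$$\sum_{t>T_0}(a_n(t)-\eta_n)\ge-\tilde O(\sqrt T).$$

The exceptional events contribute $O(1)$ per arm in expectation. For large $C_3$, the padding surplus $\xi T_0/2$ covers the deficit. Padding costs at most $NT_0\le CN\sqrt T\iota^C$ in reward. This completes the proof of Theorem 3. ∎

## F Proof of Proposition 1

**Part 1.** Let all states be independent and uniform on $\{0,1\}$ in every epoch, regardless of the actions. Take $2m$ arms with quota $0$ and reward $sa$, and $4k$ arms with quota $1/4$ and reward $0$. Let $B=m$. Assumption 1 and (A) hold with $\tau=1$, $p=1/2$ and $\xi=1/8$. Moreover $V^{\rm LP}=m-k$ and $\Pi=k$.

In a given epoch, let $X\sim{\rm Bin}(2m,1/2)$ count the arms of the first group in state $1$. Let $Y\le4k$ count the active arms of the second group. The reward is at most

$$\min(X,m-Y)\le m-Y-(m-4k-X)^+ .$$

Fairness forces the long-run mean of $Y$ to be at least $k$. The standard lower bound on binomial tails now gives

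$$V^{\rm LP}-V^{\rm opt}\ge\mathbb P(X\le m-4k-1)\ge ce^{-Ck^2/m}.$$

**Part 2.** Take $N=4m$ one-state arms and $B=2m$. Half of the arms have quota $1/2$ and reward $0$. The others have quota $0$ and form $m$ pairs. In each pair, activation yields Bernoulli rewards with means $1/2+\varepsilon$ and $1/2-\varepsilon$, in an unknown order, where $\varepsilon=c/\sqrt T\le1/4$. Passive arms yield nothing.

Assumption 1 and (A) hold with $\tau=p=1$ and $\xi=1/16$. We have $V^{\rm opt}=m(1/2+\varepsilon)$ and $\Pi=m(1/2-\varepsilon)\ge N/16$.

A learner without fairness violation activates the paired arms at most $mT$ times in expectation. Let $T_j^+$ and $T_j^-$ count activations of the better and worse arm of pair $j$. Then

$$\Delta_T^R\ge\varepsilon\sum_{j=1}^m\mathbb E\big[T-T_j^++T_j^-\big].$$

Swapping one pair changes the law of the history by a Kullback–Leibler divergence of at most $CT\varepsilon^2$. By Pinsker's inequality, the total variation distance is at most $1/2$ when $c$ is small. Averaging over the two orders gives $\mathbb E[T_j^+-T_j^-]\le T/2$. The average regret over all orders is therefore at least $\varepsilon mT/2\ge cN\sqrt T$. ∎
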